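# Asymptotic Synchronization for Continuous-State Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer of a finite-state ε-machine always comes to know its state. We determine when this remains true if the states form a compact manifold and the transitions are smooth maps. For almost every initial state and output sequence, the state can be tracked from the output if and only if the largest Lyapunov exponent of the trajectory is not positive. No invertibility, hyperbolicity, or stationary distribution is assumed. An averaged form of the same condition decides whether Shannon's entropy-rate formula holds. The proof rests on a version of Pesin's entropy formula that is valid at Lebesgue-almost every point of every smooth system and involves no invariant measure.

## I. Introduction

Travers and Crutchfield [1, 2] proved that an observer synchronizes to every finite-state ε-machine, and Ref. [1] closes by proposing extensions to larger classes of machines. Here we treat machines whose states form a compact manifold. A smooth recurrent network fed its own random output is such a source. So is a deterministic dynamical system watched through a noisy instrument.

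The argument of Ref. [1] starts from Shannon's formula $h_\mu=H[X_0|S_0]$, which holds because the initial state carries finitely many bits. A point of a manifold carries infinitely many, and both the formula and synchronization can fail. We show that chaos is the only cause of failure, and that it always causes failure. If the transitions are $C^\infty$ and the initial state has a density, then with probability one

$$\text{the state can be tracked from the output}\iff\lambda\le0 .$$

Here $\lambda$ is the upper Lyapunov exponent of the realized trajectory, and tracking means that the time-averaged error vanishes.

Earlier results cover parts of this statement under further hypotheses. A copy of a system driven by the same signal synchronizes to it when suitable contraction is present [4, 5]. For invertible maps and a stationary distribution without positive exponents, the invariance principle of Ledrappier [6] and Avila and Viana [7] makes the state independent of the future output given the past output. For an ε-machine, this implies synchronization. Estimation of uniformly hyperbolic systems from noisy data is studied in Refs. [8, 9], and the formulas of Pesin [10] and Brin and Katok [11] relate exponents to information when there is an invariant density. A general smooth system, however, need not have an invariant measure describing its typical orbits, and its exponents need not converge [12].

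The closest work without an invariant measure is that of Burguet [13]. Using Yomdin's theory [14], he showed that almost every orbit of a $C^\infty$ map with a positive exponent has a limiting empirical measure of positive entropy. Our proof that chaos prevents synchronization uses Yomdin's theory in a similar way. The main new step goes in the opposite direction: around almost every initial state, the set of states whose paths stay close to the true path is as large as the linearized dynamics predicts. To our knowledge this is new even for a single smooth map.

Section II gives the definitions, and Sec. III explains the idea of the proof. Section IV establishes the volume formula for nearby paths. Section V derives the main result, the Smooth Machine Synchronization Theorem. Section VI draws consequences for entropy, Sec. VII discusses rates, and Sec. VIII notes the limits of the hypotheses.

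## II. Background

Logarithms are natural, and $I=[0,1]^d$ is the unit cube.

### A. Machines

**Definition 1.** A *smooth machine* consists of:

1. a compact $C^\infty$ manifold $\mathcal S\subset\mathbb R^n$ of dimension $d\ge1$, which may be disconnected and may have boundary or corners;
2. a finite alphabet $\mathcal A$;
3. $C^\infty$ maps $f_x:\mathcal S\to\mathcal S$, for $x\in\mathcal A$; and
4. Hölder continuous functions $p_x:\mathcal S\to[0,1]$ with $\sum_xp_x=1$.

In state $S_t$, the machine emits $X_t=x$ with probability $p_x(S_t)$ and moves to $S_{t+1}=f_x(S_t)$. It is therefore unifilar. The maps may have critical points, and the probabilities may vanish.

Write $X^L=X_0\ldots X_{L-1}$. For a word $w=x_0\ldots x_{L-1}$, let $w^t$ be its prefix of length $t$, and set

$$f_w=f_{x_{L-1}}\circ\cdots\circ f_{x_0},\qquad P_s(w)=\prod_{t<L}p_{x_t}(f_{w^t}s).$$

The sequence $(f_{w^t}s)_{0\le t\le L}$ is the *path* of $s$ under $w$.

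**Definition 2.** A *smooth ε-machine* is a smooth machine whose states are probabilistically distinct: $P_s\ne P_{s'}$ whenever $s\neq s'$.

Let $\mathrm{vol}$ be normalized Riemannian volume on $\mathcal S$. Unless stated otherwise, $S_0$ has law $\mathrm{vol}$. Every almost sure (a.s.) statement then also holds for any initial law with a density.

*Examples.* Take $\mathcal S=\mathbb R/\mathbb Z$, $\mathcal A=\{0,1,2\}$, and

$$p_x(s)=\tfrac13\left(1+\tfrac12\cos2\pi(s-x/3)\right).$$

These probabilities determine $s$, so the states are distinct for any choice of maps.

- The *Rotation machine* has $f_x(s)=s+\theta_x$. Two paths under the same word never approach each other.
- The *Tripling machine* has $f_x(s)=3s$. No nontrivial sum $\sum_t c_t3^t$ with $c_t\in\{0,\pm1\}$ vanishes. Expanding the product $P_s(w)$ and integrating therefore shows that the output is i.i.d. uniform. Thus $h_\mu=\log3>H[X_0|S_0]$.

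### B. Synchronization

**Definition 3.** An *observer* assigns a state $\hat s(w)$ to each finite word $w$. Its estimate at time $t$ is $\hat S_t=\hat s(X^t)$, and its *average error* is

$$e_L=\frac1L\sum_{t=0}^L|\hat S_t-S_t| .$$

It *synchronizes* on a trajectory if $e_L\to0$.

Equivalently, the error tends to zero outside a set of times of density zero. Section VII shows that such exceptional times must be allowed.

### C. Expansion

Let $A_t:T_{S_0}\mathcal S\to\mathbb R^n$ be the derivative of $f_{X^t}$ at $S_0$, with the word held fixed.

**Definition 4.** The *Lyapunov exponent*, the *path Jacobian*, and the *expansion rate* are

$$\lambda=\limsup_{t\to\infty}\frac{\log\|A_t\|}{t},\qquad J_L=\det\Big(\sum_{t=0}^LA_t^{\mathsf T}A_t\Big)^{1/2},\qquad\Lambda_L=\frac{\log J_L}{L}.$$

Thus $J_L=J_L(S_0,X^L)$ is the Jacobian of the map sending an initial state to its whole path.

Extend each $f_x$ to a map of $\mathbb R^n$ with bounded derivatives of every order. Fix an integer $\kappa\ge2$ bounding the first derivatives. Since $A_0^{\mathsf T}A_0$ is the identity,

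$$1\le\max_{t\le L}\|A_t\|\le J_L\le(L+1)^{d/2}\max_{t\le L}\|A_t\|^d,\qquad J_{L+1}\le(1+\kappa^2)^{d/2}J_L. \tag{1}$$

So $\Lambda_L$ is bounded, and $\Lambda_L\to0$ if and only if $\lambda\le0$.

The initial states whose paths stay near the true one form the set

$$B_L(\delta)=\{s\in\mathcal S:\ |f_{X^t}s-S_t|\le\delta\text{ for all }t\le L\}.$$

### D. Tools

We first compare the likelihoods of nearby paths. For $\gamma>0$, let $P^\gamma_s$ denote the word probabilities of the machine with the same maps and with emission probabilities

$$p_x^\gamma=\frac{p_x+\gamma}{1+|\mathcal A|\gamma}.$$

Suppose each $p_x$ varies by at most $\gamma$ over distance $\delta$. If the paths of $s$ and $s'$ under $w$ stay within $\delta$ of each other, then

$$P_s(w)\le e^{|\mathcal A|\gamma|w|}P^\gamma_{s'}(w). \tag{2}$$

Given an integer $m$, call a map *$a$-bounded* if its derivatives of orders $1,\ldots,m$ have operator norm at most $a$.

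**Lemma 1.** *There is a constant $C_m\ge1$ such that, if $G:I\to\mathbb R^n$ is $a$-bounded, $a\le\kappa^{-b}$, and $|w|\le b$, then $f_w\circ G$ is $C_m\kappa^ba$-bounded.*

*Proof.* Let $a_{j,t}$ be the supremum of $\|D^jf_w\|$ over words of length $t$. We claim that $a_{j,t}=O(\kappa^{jt})$. This is clear for $j=1$. If it holds for all orders below $j$, the chain rule gives $a_{j,t+1}\le\kappa a_{j,t}+O(\kappa^{jt})$, which proves it for $j$. The chain rule now bounds $\|D^j(f_w\circ G)\|$ by a constant times $\sum_{l=1}^j(\kappa^ba)^l$. ∎

We use two published results.

**Remez inequality** (Brudnyi and Ganzburg [15]). *A nonzero polynomial $P$ on $I$ of degree at most $m$ satisfies*

$$\mathrm{Leb}\{|P|\le\theta\sup_I|P|\}\le4d\,\theta^{1/m}.$$

**Reparametrization lemma** (Yomdin [14] and Gromov [16]; see also [17]). *There is a constant $Y=Y(d,n,m)$ with the following property. If $h:I\to\mathbb R^n$ is $C^m$ and $a$-bounded, with $a\ge1$, then the preimage of any unit ball is covered by the images of at most $Ya^{d/m}$ maps $\chi:I\to I$ such that $\chi$ and $h\circ\chi$ are $C^m$ and $1$-bounded.*

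## III. An Intuitive Picture

Think of the observer as following all possible paths at once. In a finite machine, the true path has positive prior probability. This bounds the total surprise the observer can suffer beyond that of someone who knows the state. Since distinct states make distinct predictions, an observer who is rarely surprised is rarely wrong about the state.

In a smooth machine, the true path has prior probability zero. Its role is taken by the bundle $B_L(\delta)$, which has volume about $1/J_L$ if the dynamics can be replaced by its derivative. The total excess surprise is then at most about $\log J_L$. When $\lambda\le0$ this is $o(L)$, and the observer synchronizes.

Conversely, an observer who tracks the state predicts almost perfectly, and so gains only $o(L)$ information about $S_0$. But tracking also confines $S_0$ to a set of volume about $1/J_L$. These two facts are compatible only if $\log J_L=o(L)$.

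The difficulty is in replacing the dynamics by its derivative. A path may pass through a long contraction followed by a long expansion. The derivative then returns to moderate size, while nonlinear errors made along the way are amplified. We show that for $C^\infty$ maps this invalidates the volume estimate only with exponentially small probability.

## IV. The Volume Formula

**Theorem 1** (Volume Formula). *For any smooth machine, almost surely,*

$$\lim_{\delta\to0}\ \limsup_{L\to\infty}\ \frac1L\Big|\log\mathrm{vol}\,B_L(\delta)+\log J_L\Big|=0 .$$

We bound the volume from below and then from above. Throughout, $\mathcal S$ is covered by finitely many smooth embeddings $g:I\to\mathcal S$, which we call charts.

### A. The lower bound

Call a smooth map $F:I\to\mathbb R^N$ an *$a$-graph* if each coordinate of $F$ is $a$-bounded and some $d$ of the coordinates of $F(v)$ equal $v_1,\ldots,v_d$ up to additive constants.

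The next lemma says that most of a steep graph consists of much less steep graphs over other coordinates. The point is that the loss of scale, $\rho^5$, is an arbitrarily small power of the steepness when $m$ is large.

**Lemma 2.** *Let $m\ge10d+3$, let $R$ be sufficiently large, and put $\rho=1/\lceil R^{2d/(m-3)}\rceil$. For any $R^2$-graph $F:I\to\mathbb R^N$ there are finitely many embeddings $\chi:I\to I$ such that:*

1. *their images overlap only in null sets and cover all of $I$ except a set of measure $O(\rho^{1/m})$;*
2. *each $\rho^{-5}F\circ\chi$ is a $\rho^{-2}$-graph; and*
3. *each $|\det D\chi|$ varies over $I$ by a factor of at most $3$.*

*All constants depend only on $d$ and $m$, and not on $N$.*

*Proof.* Divide $I$ into cubes of side $\rho$. We work in one of them, parametrized as $v=v_*+\rho z$ with $z\in I$.

*Step 1: Choosing coordinates.* The $d\times d$ minors of $DF(v)$ have derivatives of order $m-1$ of size $O(R^{2d})$. As functions of $z$, these derivatives are $O(\rho^{m-1}R^{2d})=O(\rho^2)$. By Taylor's theorem, each minor is a polynomial in $z$ of degree at most $m-2$ plus a remainder of $C^{m-1}$ norm $O(\rho^2)$.

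Let $\mu$ be the largest modulus attained by any minor on this cube. One minor has modulus identically $1$, so $\mu\ge1$. All norms on polynomials of bounded degree are equivalent. Hence

$$\text{every minor has }C^{m-1}\text{ norm }O(\mu)\text{ as a function of }z. \tag{3}$$

Choose a minor $\Delta$ attaining $\mu$. Let $y$ be the corresponding $d$ coordinates of $F$, so that $\Delta=\det D_vy$.

Call $z_0$ *good* if it lies at distance at least $\rho$ from $\partial I$ and $|\Delta(z_0)|\ge\rho\mu$. The Taylor polynomial of $\Delta$ has supremum norm at least $\mu/2$, and it has modulus at most $2\rho\mu$ wherever $|\Delta|<\rho\mu$. By the Remez inequality, the points that are not good have measure $O(\rho^{1/m})$.

*Step 2: Bounding slopes.* Fix a good $z_0$, put $\zeta=(z-z_0)/\rho$, and consider the ball $|\zeta|\le\rho$. By Eq. (3), $\Delta$ varies on this ball by $O(\rho^2\mu)$. Therefore

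$$\tfrac12\le\Delta/\Delta(z_0)\le\tfrac32 . \tag{4}$$

Let $\Gamma=D_vF\,(D_vy)^{-1}$ be the derivative of $F$ with respect to $y$. By Cramer's rule, each entry of $\Gamma$ is zero or $\pm\Delta'/\Delta$ for some minor $\Delta'$.

As functions of $\zeta$, both $\Delta'/\mu$ and $\rho\mu/\Delta$ have $C^{m-1}$ norm $O(1)$. For the second function, note that $\Delta/(\rho\mu)$ has modulus at least $1/2$ and that its $\zeta$-derivatives of order $j\ge1$ are $O(\rho^{j-1})$. Multiplying the two functions shows that

$$\text{every entry of }\rho\Gamma\text{ has }C^{m-1}\text{ norm }O(1)\text{ as a function of }\zeta. \tag{5}$$

Because $F$ is a graph, $d$ of the rows of $\Gamma$ form the matrix $\Gamma_0=(D_vy)^{-1}$. So Eq. (5) also controls the local inverse of $y$.

*Step 3: Constructing the embeddings.* Tile $y$-space by a fixed grid of cubes of side $\rho^5$. Let $Q$ be a tile containing $y(z_0)$, parametrized as $y=y_Q+\rho^5v'$ with $v'\in I$. Since $dv=\rho^2d\zeta$, a local inverse of $y$ satisfies

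$$\frac{\partial\zeta}{\partial v'}=\rho^2\,(\rho\Gamma_0)(\zeta). \tag{6}$$

Lift the segments of $Q$ that start at $y(z_0)$. Along each lift, $\zeta$ moves by $O(\rho^2)$, so it remains inside the ball $|\zeta|\le\rho$. The lifts define a smooth branch of $y^{-1}$ on all of $Q$. Let $\chi:v'\mapsto v$ be this branch. It is an embedding, and its image contains the good point.

Differentiating Eq. (6) repeatedly and using Eq. (5) shows that $v'\mapsto\zeta$ is $O(1)$-bounded. Now

$$D(\rho^{-5}F\circ\chi)=\Gamma(\zeta(v')),$$

so each coordinate of $\rho^{-5}F\circ\chi$ is $O(\rho^{-1})$-bounded. Its $y$-coordinates equal $v'$ plus a constant. This proves property 2. Property 3 follows from Eq. (4), since $\det D\chi=\rho^{5d}/\Delta$.

Finally, take all the distinct branches that arise from good points. Two branches over the same tile agree on an open and closed subset of it, so they coincide or have disjoint images. Branches over different tiles meet only over tile boundaries. Each image has measure at least $\rho^{5d}/\mu$, so there are finitely many. This proves property 1. ∎

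**Proposition 1.** *For every $\epsilon>0$ there is $c>0$ such that, for all large $L$, with probability at least $1-e^{-cL}$,*

$$\mathrm{vol}\,B_L(e^{-cL})\ge e^{-\epsilon L}/J_L .$$

*Proof.* It suffices to treat $S_0=g(U)$, where $g$ is a chart and $U$ is uniform on $I$. Choose integers $K$ and $m\ge10d+3$ with

$$d\left(\frac3K+\frac{10d}{m-3}\right)\log\kappa<\epsilon . \tag{7}$$

Constants below may depend on $K$ and $m$, but not on $L$ or the word. Put

$$b=\lceil L/K\rceil,\qquad t_i=\min(ib,L),\qquad R=\kappa^b,\qquad\eta_i=R^{-3}\rho^{5i},$$

with $\rho$ as in Lemma 2. Note that $\rho^{-2}=O(R^{2/5})$. For a word $w$, define

$$\Phi_t(u)=\big(u,\ g(u),\ f_{w^1}g(u),\ \ldots,\ f_{w^t}g(u)\big).$$

*Cells.* For $i=0,\ldots,K$ we construct a family of *cells of level $i$*. The family depends only on $w^{t_i}$, and its members overlap only in null sets. Each cell is the image of an embedding $\psi:I\to I$ such that $\eta_i^{-1}\Phi_{t_i}\circ\psi$ is a $\rho^{-2}$-graph and $|\det D\psi|$ varies by a factor of at most $3^i$.

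At level $0$, use the grid cubes of side $\eta_0$.

Given a cell of level $i<K$, the map $f_{w^{t_i}}\circ g\circ\psi$ is $O(\eta_i\rho^{-2})$-bounded, and this bound is less than $1/R$. By Lemma 1, every coordinate of

$$F=\eta_i^{-1}\Phi_{t_{i+1}}\circ\psi$$

is $O(R\rho^{-2})$-bounded. So $F$ is an $R^2$-graph. Apply Lemma 2, and let the maps $\psi\circ\chi$ define the cells of level $i+1$.

The bound on $F$ also shows that paths starting in one cell of level $i$ stay within $O(1/R)$ of each other through time $t_{i+1}$.

*The initial state lies in a final cell.* Use the cells belonging to the emitted word. Let $Z_i$ be the event that $U$ lies in a cell of level $i$ but in no cell of level $i+1$. This event depends only on $U$ and $X^{t_{i+1}}$.

By Lemma 2 and the bound on the variation of $\det D\psi$, the uncovered part of each cell $C$ of level $i$ has relative measure at most $\theta=O(\rho^{1/m})$. Equation (2) applies to any two points of $C$ through time $t_{i+1}$, with $\gamma$ a constant times a negative power of $R$. Summing over words of length $t_{i+1}$ gives

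$$
\begin{aligned}
\Pr(Z_i)&\le\theta\sum_w\sum_C\mathrm{Leb}(C)\max_{u\in C}P_{g(u)}(w)\\
&\le\theta\,e^{|\mathcal A|\gamma L}\sum_w\int_IP^\gamma_{g(u)}(w)\,du\\
&=\theta\,e^{|\mathcal A|\gamma L}.
\end{aligned}
$$

Both $\theta$ and $\gamma$ are exponentially small in $L$. Hence, except with exponentially small probability, $U=\psi(v)$ lies in a cell $C=\psi(I)$ of level $K$.

*That cell is large.* Since $\eta_K^{-1}\Phi_L\circ\psi$ is a graph, some minor of $D\Phi_L(U)$ has modulus $\eta_K^d/|\det D\psi(v)|$. By the Cauchy–Binet formula, every such minor is at most the Jacobian of $\Phi_L$, which is $O(J_L)$. Thus, for a constant $c'>0$,

$$\mathrm{Leb}(C)\ge3^{-K}|\det D\psi(v)|\ge c'\eta_K^d/J_L .$$

The exponential decay rate of $\eta_K^d$ is the left side of Eq. (7). Since $g(C)\subset B_L(O(1/R))$, the proposition follows. ∎

### B. The upper bound

The next estimate is Yomdin's argument applied to the map from initial states to paths.

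**Proposition 2.** *For every $\epsilon>0$ there are $\delta>0$ and $C$ with the following property. For every $L$, every word $w$ of length $L$, and all $z_0,\ldots,z_L\in\mathbb R^n$, the tube*

$$T=\{s\in\mathcal S:|f_{w^t}s-z_t|\le\delta\text{ for all }t\le L\}$$

*satisfies $\int_TJ_L(s,w)\,d\mathrm{vol}(s)\le Ce^{\epsilon L}$.*

*Proof.* Choose $m$, and then $b$, so large that $Y(C_m\kappa^b)^{d/m}\le e^{\epsilon b/2}$. Put $\delta=\kappa^{-b}$, and fix a chart $g$.

For each $i\le L/b$ we cover $g^{-1}(T)$ by the images of $O(e^{\epsilon ib/2})$ maps $\psi:I\to I$ for which $f_{w^{ib}}\circ g\circ\psi$ is $\delta$-bounded. For $i=0$, subdivide $I$ into small cubes.

Given $\psi$ at stage $i$, Lemma 1 shows that $\delta^{-1}f_{w^{(i+1)b}}\circ g\circ\psi$ is $C_m\kappa^b$-bounded. Apply the reparametrization lemma to this map and the unit ball about $z_{(i+1)b}/\delta$. Then replace $\psi$ by the resulting maps $\psi\circ\chi$, of which there are at most $e^{\epsilon b/2}$.

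At stage $i$, the first derivative of $f_{w^t}\circ g\circ\psi$ has norm at most $\kappa^b\delta=1$ for $ib\le t<(i+1)b$. Later reparametrizations preserve this bound. So for each final $\psi$, the path map composed with $g\circ\psi$ has Jacobian at most $(L+1)^{d/2}$. The area formula, summed over these maps and over the charts, gives the result. ∎

*Proof of Theorem 1.* Proposition 1 and the Borel–Cantelli lemma show that, almost surely, for every $\delta>0$,

$$\liminf_{L\to\infty}\frac1L\log\big(J_L\,\mathrm{vol}\,B_L(\delta)\big)\ge0 .$$

For the other direction, fix $\epsilon>0$. Take $\delta$ small enough for Proposition 2 and for Eq. (2) to hold with $|\mathcal A|\gamma\le\epsilon$. Write $s\sim s'$ when the two paths under $w$ stay within $\delta$. Then

$$
\begin{aligned}
\mathbb E\big[J_L\,\mathrm{vol}\,B_L(\delta)\big]&=\sum_w\iint_{s\sim s'}J_L(s,w)P_s(w)\,ds\,ds'\\
&\overset{(a)}{\le}e^{\epsilon L}\sum_w\int P^\gamma_{s'}(w)\int_{s\sim s'}J_L(s,w)\,ds\,ds'\\
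&\overset{(b)}{\le}Ce^{2\epsilon L}.
\end{aligned}
$$

Step (a) uses Eq. (2), and step (b) uses Proposition 2. By Markov's inequality and Borel–Cantelli, almost surely $J_L\,\mathrm{vol}\,B_L(\delta)\le e^{3\epsilon L}$ for all large $L$. Letting $\epsilon\to0$ completes the proof. ∎

## V. The Smooth Machine Synchronization Theorem

The main theorem compares the average error with the expansion rate at every large time.

**Theorem 2** (Smooth Machine Synchronization Theorem). *Let $M$ be a smooth ε-machine whose initial state has a density.*

1. *For every $\epsilon>0$ there is $\tau>0$ such that, for every observer, almost surely for all large $L$,*
$$e_L\le\tau\ \Longrightarrow\ \Lambda_L\le\epsilon .$$
2. *There is an observer, depending only on $M$, with the following property. For every $\epsilon>0$ there is $\tau>0$ such that, almost surely for all large $L$,*
$$\Lambda_L\le\tau\ \Longrightarrow\ e_L\le\epsilon .$$

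*In particular, up to events of probability zero, the observer of Claim 2 synchronizes whenever $\lambda\le0$, and no observer synchronizes when $\lambda>0$.*

As noted in Sec. II, we may assume $S_0\sim\mathrm{vol}$. Let $P(w)=\int P_s(w)\,d\mathrm{vol}(s)$, and define the excess surprise

$$\ell_L=\log\frac{P_{S_0}(X^L)}{P(X^L)} .$$

We bound it by the prior mass near the truth, as in Barron [18]. We then convert it to a bound on prediction errors with the usual Hellinger martingale [19].

**Lemma 3.** *Almost surely, $\ell_L\le\log J_L+o(L)$.*

*Proof.* Except with probability at most $|\mathcal A|L^{-2}$, we have $p_{X_t}(S_t)\ge L^{-3}$ for every $t<L$. On that event, Hölder continuity gives $P_s(X^L)\ge\frac12P_{S_0}(X^L)$ for all $s\in B_L(e^{-cL})$, once $L$ is large. Hence

$$\ell_L\le\log2-\log\mathrm{vol}\,B_L(e^{-cL}).$$

Apply Proposition 1 and Borel–Cantelli, and let $\epsilon\to0$. ∎

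For two laws $P',P''$ on output sequences, define

$$\mathsf h_k^2(P',P'')=1-\sum_{|w|=k}\sqrt{P'(w)P''(w)},\qquad\mathsf d^2=\sum_{k\ge1}2^{-k}\mathsf h_k^2 .$$

Then $\mathsf d$ is a metric. Let $\hat P_t$ be the conditional law under $P$ of $X_tX_{t+1}\ldots$ given $X^t$.

**Lemma 4.** *Almost surely, $\sum_{t\le L}\mathsf d^2(\hat P_t,P_{S_t})\le\log J_L+o(L)$.*

*Proof.* Fix $k$, and abbreviate $a_t=\mathsf h_k^2(\hat P_t,P_{S_t})$. By unifilarity,

$$\mathbb E\big[e^{-(\ell_{t+k}-\ell_t)/2}\,\big|\,S_0,X^t\big]=1-a_t\le e^{-a_t}.$$

So, for each $0\le r<k$,

$$\exp\Big(-\tfrac12\ell_{r+jk}+\sum_{i<j}a_{r+ik}\Big)$$

is a nonnegative supermartingale in $j$. It is therefore almost surely bounded. Summing the resulting inequalities over $r$, and using Lemma 3 and Eq. (1), we obtain

$$\sum_{t\le L}a_t\le\frac12\sum_{r=1}^k\ell_{L+r}+O(1)\le\frac k2\log J_L+o(L).$$

Multiply by $2^{-k}$ and sum over $k\le k_0$, noting that $\sum_kk2^{-k}=2$. The terms with $k>k_0$ contribute at most $2^{-k_0}(L+1)$. Since $k_0$ is arbitrary, the lemma follows. ∎

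*Proof of Theorem 2.* We take the claims in order.

*Proof of Claim 1.* Fix $\epsilon>0$ and $0<\gamma\le1$ with $|\mathcal A|\gamma\le\epsilon/2$. Choose $\delta$ small enough for Proposition 2, and so that each $p_x$ varies by at most $\gamma$ over distance $\delta$.

For a word $w$ of length $L$, let $G_w$ be the set of initial states for which the observer's average error along $w$ is at most $\tau$. For $s\in G_w$, the error exceeds $\delta$ at no more than $\tau L/\delta$ times. Call these times exceptional.

Cover $\mathcal S$ by $N_\delta$ balls of radius $\delta$. By specifying the exceptional times, and a ball at each of them, we cover $G_w$ with at most

$$\sum_{j\le\tau L/\delta}\binom{L+1}{j}N_\delta^{\,j}$$

tubes. Choose $\tau$ so small that this number is at most $e^{\epsilon L}$ for large $L$, and also $\gamma^{-\tau/\delta}\le e^{\epsilon/2}$. This choice does not depend on the observer.

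The observer defines a probability distribution on words of length $L$ by

$$q(w)=\prod_{t<L}p^\gamma_{x_t}\big(\hat s(w^t)\big).$$

At a nonexceptional time, $p_{x_t}(f_{w^t}s)\le p_{x_t}(\hat s(w^t))+\gamma$. At an exceptional time, the same bound holds with an extra factor $1/\gamma$. Hence $P_s(w)\le e^{\epsilon L}q(w)$ for $s\in G_w$. Proposition 2 now gives

$$\mathbb E\big[J_L\mathbf 1_{\{e_L\le\tau\}}\big]=\sum_w\int_{G_w}J_L(s,w)P_s(w)\,ds\le Ce^{3\epsilon L}\sum_wq(w)=Ce^{3\epsilon L}.$$

So $\Pr(e_L\le\tau,\ \Lambda_L>4\epsilon)\le Ce^{-\epsilon L}$. Borel–Cantelli proves the claim, after replacing $\epsilon$ by $\epsilon/4$.

*Proof of Claim 2.* Let $\hat S_t$ be a state $s$ minimizing $\mathsf d(P_s,\hat P_t)$. By the triangle inequality,

$$\mathsf d(P_{\hat S_t},P_{S_t})\le2\,\mathsf d(\hat P_t,P_{S_t}).$$

The map $s\mapsto P_s$ is continuous and injective, and $\mathcal S$ is compact. So for every $\epsilon>0$ there is $C_\epsilon>0$ such that

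$$|s-s'|\le\epsilon+C_\epsilon\,\mathsf d^2(P_s,P_{s'})\qquad\text{for all }s,s'. \tag{8}$$

Lemma 4 then gives, almost surely,

$$e_L\le\epsilon+4C_\epsilon\Lambda_L+o(1).$$

With $\tau=\epsilon/(4C_\epsilon)$, this proves the claim for $3\epsilon$.

The final assertion follows because $\Lambda_L\to0$ is equivalent to $\lambda\le0$. ∎

*Examples (continued).* An observer synchronizes to the Rotation machine for every choice of angles, although nothing contracts. No observer synchronizes to the Tripling machine.

## VI. Consequences

### A. Pesin's formula without an invariant measure

Theorem 1 does not require distinct states. Taking a one-letter alphabet gives a statement about smooth maps.

**Proposition 3.** *Let $f$ be any $C^\infty$ map of a compact manifold to itself. For Lebesgue-almost every $s$,*

$$\lim_{\delta\to0}\limsup_{L\to\infty}\frac{-\log\mathrm{vol}\,B_L(\delta)}{L}=\limsup_{L\to\infty}\frac1{2L}\log\det\sum_{t=0}^LDf^t(s)^{\mathsf T}Df^t(s),$$

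*where $B_L(\delta)$ is taken about the orbit of $s$. The same holds with lower limits on both sides.*

Suppose a trajectory is Lyapunov regular. That is, the singular values of $A_t$ grow at rates $\lambda_1,\ldots,\lambda_d$, and so do the lengths $|A_tv_i|$ for some orthonormal basis $v_1,\ldots,v_d$. Hadamard's inequality gives

$$\det(1+A_L^{\mathsf T}A_L)\le J_L^2\le\prod_i\sum_{t\le L}|A_tv_i|^2 .$$

Hence $\Lambda_L\to\sum_i\max(\lambda_i,0)$, the quantity in Pesin's formula.

### B. The entropy rate formula

Fix an initial law with a density. As the analogue of the average state uncertainty of Ref. [1], take

$$\mathcal U(L)=\min_{\hat s}\ \mathbb E\,|\hat s(X^L)-S_L| .$$

By unifilarity, the error in Shannon's formula over $L$ steps is a mutual information:

$$\mathcal I_L\equiv H[X^L]-\sum_{t<L}H[X_t|S_t]=I[S_0;X^L].$$

**Proposition 4.** *For any smooth ε-machine, $0\le\mathcal I_L\le\mathbb E\log J_L+o(L)$. Moreover, the following are equivalent:*

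1. $\mathbb E\Lambda_L\to0$;
2. $\mathcal I_L=o(L)$;
3. $\frac1L\sum_{t\le L}\mathcal U(t)\to0$.

*Proof.* Let $q(w)=\frac12P(w)+\frac12|\mathcal A|^{-L}$, with $P$ still computed from $\mathrm{vol}$. Since $H[X^L]\le-\mathbb E\log q(X^L)$,

$$\frac{\mathcal I_L-\mathbb E\log J_L}{L}\le\mathbb E\left[\frac1L\log\frac{P_{S_0}(X^L)}{q(X^L)J_L}\right].$$

The integrand is bounded above by a constant, and Lemma 3 shows that its upper limit is at most zero. Fatou's lemma gives the stated inequality. In particular, condition 1 implies condition 2.

Assume condition 2, and now compute $\hat P_t$ from the actual initial law. Squared Hellinger distance is at most relative entropy, so

$$\mathbb E\,\mathsf h_k^2(\hat P_t,P_{S_t})\le\mathcal I_{t+k}-\mathcal I_t .$$

The sum over $t\le L$ is at most $k\mathcal I_{L+k}=o(L)$. Thus $\sum_{t\le L}\mathbb E\,\mathsf d^2(\hat P_t,P_{S_t})=o(L)$. The construction in Claim 2, together with Eq. (8), gives condition 3.

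Finally, assume condition 3. The observer attaining $\mathcal U(t)$ at each time has $e_L\to0$ in probability. By Claim 1, $\Lambda_L\to0$ in probability. Since $\Lambda_L$ is bounded, condition 1 follows. ∎

*Remark.* Suppose the initial law is also stationary. Then $\mathcal U(L)$ is nonincreasing, and Oseledets' theorem makes almost every trajectory regular. Proposition 4 becomes

$$h_\mu=H[X_0|S_0]\iff\mathcal U(L)\to0\iff\lambda\le0\text{ a.s.}$$

By martingale convergence, the middle condition says that the state is a function of the infinite past output. So the identification of generator states with causal states, proved for finite machines in Ref. [3], holds here exactly when there is no positive exponent.

## VII. Rates of Synchronization

### A. Exponential convergence

The exponential rate of Ref. [1] persists when the machine contracts infinitesimal distances on average. The proof combines the usual contraction estimate for iterated function systems [20] with the fact that distinct states have overlap less than one.

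**Proposition 5.** *Suppose a smooth ε-machine satisfies $\mathbb E_s\log\|A_k\|<0$ for some $k$ and every initial state $s$, with the value $-\infty$ allowed. Then there are an observer and constants $K>0$ and $\alpha<1$ such that*

$$\mathbb E_s|\hat S_L-S_L|\le K\alpha^L\qquad\text{for all }s\text{ and }L .$$

*Proof.* For small $\beta>0$, no larger than the Hölder exponent of the $p_x$, put

$$\Psi_L(s,s')=\sum_{|w|=L}\sqrt{P_s(w)P_{s'}(w)}\ |f_ws-f_ws'|^\beta .$$

By monotone convergence and compactness, there is $\eta>0$ with $\max_s\mathbb E_s\log(\|A_k\|+\eta)<0$. For small $\delta$, whenever $|s-s'|\le\delta$ and $|w|=k$,

$$|f_ws-f_ws'|\le(\|Df_w(s)\|+\eta)\,|s-s'|,$$

where the derivative is taken along $\mathcal S$. After decreasing $\delta$, the logarithm of this factor has uniformly negative mean under $(P_s+P_{s'})/2$. Bound the geometric mean by the arithmetic mean and expand in $\beta$. For all small $\beta$, this gives $\Psi_k(s,s')\le\theta|s-s'|^\beta$ with some $\theta<1$.

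For pairs with $|s-s'|\ge\delta$, distinctness and compactness give $k'$ and $c>0$ such that $\mathsf h^2_{k'}(P_s,P_{s'})\ge c$. Then

$$\Psi_{k'}(s,s')\le(1-c)\kappa^{k'\beta}|s-s'|^\beta\le\theta|s-s'|^\beta,$$

provided $\beta$ is small and $\theta<1$ is close enough to $1$.

Thus $a_L=\sup_{s\ne s'}\Psi_L(s,s')/|s-s'|^\beta$ satisfies $a_L\le\theta\max(a_{L-k},a_{L-k'})$. It follows that $a_L=O(\alpha_0^L)$ for some $\alpha_0<1$. Telescoping also gives

$$\mathsf h_L^2(P_s,P_{s'})\le C\sum_{t<L}\Psi_t(s,s')=O(|s-s'|^\beta),$$

uniformly in $L$.

Take an $r$-net $\mathcal N\subset\mathcal S$ with $O(r^{-d})$ points. On seeing $w$, the observer picks $s^*\in\mathcal N$ maximizing $P_{s^*}(w)$ and reports $f_ws^*$. Let $s'\in\mathcal N$ lie within $r$ of $s$. The laws $P_s$ and $P_{s'}$ differ by $O(r^{\beta/2})$ in total variation, and $P_{s'}(w)\le\sqrt{P_{s'}(w)P_{s^*}(w)}$. Therefore

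$$
\begin{aligned}
\mathbb E_s|\hat S_L-S_L|^\beta&\le O(r^{\beta/2})+\Psi_L(s,s')+\sum_{s''\in\mathcal N}\Psi_L(s',s'')\\
&=O(r^{\beta/2}+r^{-d}\alpha_0^L).
\end{aligned}
$$

Set $r=\alpha_0^{L/(d+1)}$. Since $\mathcal S$ is bounded, the result follows. ∎

The proof applies unchanged when $d=0$, where the hypothesis is automatic. With Fano's inequality, it recovers the exponential decay of state uncertainty for all finite ε-machines, exact or nonexact.

### B. The neutral case

When $\lambda=0$, the error itself need not tend to zero.

Let $T$ be a hyperbolic automorphism of the two-torus, with eigenvalue $\sigma>1$ and corresponding unit eigenvector $v$. Consider the machine that emits a pair $(\pm,y)$ with probability $r_y(s)/2$ and then moves to $T^{\pm1}s$. Here $(r_y)$ is a smooth probability vector that determines $s$. The signs drive a simple random walk $W_t$, and $S_t=T^{W_t}S_0$. So $\lambda=0$, and Theorem 2 gives synchronization.

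Let $\tau_j$ be the first time the walk reaches $j>0$. The initial states $S_0$ and $S_0+\delta\sigma^{-j}v$ have the same law. Before $\tau_j$, the walk makes at most $2i$ visits to $j-i$ on average. Using the same signs, we can therefore couple the two outputs so that they disagree before $\tau_j$ with probability at most

$$C\delta\sum_{i\ge1}2i\,\sigma^{-i}.$$

This is at most $1/2$ for small $\delta$. At time $\tau_j$, the two states are $\delta$ apart on the torus. Any observer thus errs by at least $\delta/2$ at time $\tau_j$ with probability at least $1/4$, for every $j$. Hence no observer's error tends to zero almost surely.

## VIII. Conclusion

For a smooth unifilar source with distinct states, synchronization is possible exactly on the trajectories that have no positive Lyapunov exponent. The criterion follows from a volume formula that justifies linearization, on the exponential scale, at almost every initial state.

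Neither of the two regularity hypotheses can be dropped. The initial state must have a density, since an observer trivially tracks the Tripling machine started at its repelling fixed point. Finite smoothness is also insufficient. For every finite $r$, Burguet [13] constructs a $C^r$ interval map with a positive-measure set of orbits that have a positive exponent but whose empirical measures converge to a fixed point. An observer who always reports that point synchronizes on these orbits.

Two questions remain. One is the value of the smallest attainable error when $\lambda>0$, for which Theorem 2 gives only bounds. The other is whether smoothness forces any rate of synchronization in natural families of machines with $\lambda=0$.
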